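# Matching Bounds for Random-Direction Rounding over Roots of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ positive semidefinite form $z^\dagger VV^\dagger z$ over $K$-th roots of unity can be approximately maximized by rounding $Vc$ for $S$ uniformly random directions $c$. The existing analysis credits one draw with a fraction of order $1/r$ of the optimum, and does not distinguish one objective from another.

We determine the expected value of the best draw for every $V$, $K$ and $S$, up to universal constant factors. It is an explicit sum plus the squared value of a convex program, and it gives a lower bound on the number of draws for each individual objective. We also find the worst case with its leading constant. Let $H_S$ be the harmonic number and $\gamma_K=K^2\sin^2(\pi/K)/(4\pi)$. For $K\ge3$ and $H_S=o(r)$, the worst-case expected ratio is $(2\gamma_K+o(1))\sqrt{H_S/r}$, and no $S$ directions chosen independently of $V$ improve this constant. For $K=2$ and each fixed target ratio up to $0.8$, we find the exact exponential rate in $r$ of the worst-case success probability.

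## 1 Introduction

Let $Q=VV^\dagger$ with $V\in\mathbb C^{n\times r}$ nonzero, and let $\mathcal A_K$ be the set of $K$-th roots of unity. We consider

$$\mathrm{OPT}=\max_{z\in\mathcal A_K^n}\|V^\dagger z\|^2 .$$

A direction $c$ gives a candidate $z(c)$, the coordinatewise rounding of $Vc$, with value $f(c)=\|V^\dagger z(c)\|^2$. Anonymous (2027) proves that a uniform direction has $\mathbf E f\ge(\kappa_K/r)\mathrm{OPT}$, where $\kappa_K=\frac12+\frac K{4\pi}\sin\frac{2\pi}K$. That paper also shows that $O((2/\varepsilon)^{r-1/2})$ draws give a $(1-\varepsilon)$-optimal candidate with constant probability, and it asks for an instance-dependent bound on the measure of near-optimal cells.

How far can these guarantees be raised? Their proof credits a draw only with its overlap with an optimal direction. We use the fact that $V^\dagger z(c)$ is a sum over rows, each of which sees one projection of $c$. This gives better guarantees and matching limits.

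**Contributions.**

- *Every objective* (Theorem 1). Up to universal factors, the best of $S$ draws has expected value
$$\sum_{i,j}\frac{|Q_{ij}|^2}{\sqrt{Q_{ii}Q_{jj}}}+W\big(\sqrt{1+\log S}\big)^2,$$
where $W$ is the convex program (6). For $K=2$, replace $Q$ by $\operatorname{Re}Q$. The main step is a dimension-free moment inequality for the rounded vector (Proposition 3.2).
- *The worst case* (Theorem 2). One draw attains order $1/\sqrt r$ of the optimum in expectation. For $1+\log S=o(r)$ we find the leading constant for $S$ draws. The matching example works against any directions chosen independently of $V$.
- *The exponential rate* (Theorem 3). For $K=2$, the worst-case number of draws needed for ratios $0.5$ and $0.8$ is exponential in $r$, with bases about $1.32$ and $3.17$. The earlier guarantee has bases $4$ and $10$.

## 2 From directions to Gaussian averages

**Notation.** For $K\ge3$, put $\mathbb F=\mathbb C$, $d=r$ and $\gamma_K=K^2\sin^2(\pi/K)/(4\pi)$. For $K=2$, put $\mathbb F=\mathbb R$, $d=2r$ and $\gamma_2=2/\pi$. In that case we replace $V$ by $[\operatorname{Re}V,-\operatorname{Im}V]$ and $c$ by $(\operatorname{Re}c,\operatorname{Im}c)$, which preserves candidates and values.

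The letters $G\in\mathbb F$ and $g\in\mathbb F^d$ denote standard Gaussians, with $\mathbf E|G|^2=1$. Rounding ignores scale, so $g$ can replace a uniform direction. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|Y\|_{L^p}=(\mathbf E\|Y\|^p)^{1/p}$. The constant $C$ may change from line to line. It and the constants in $\lesssim,\gtrsim,\asymp$ are universal.

**Rows.** Delete zero rows, and write row $i$ as $v_i^\dagger$, where $v_i=w_ia_i$, $w_i>0$ and $\|a_i\|=1$. Let $q$ round a scalar to the nearest root. Then $f(g)=\|y(g)\|^2$, where

$$y(g)=\sum_iw_ia_iz_i,\qquad z_i=q(a_i^\dagger g).$$

We will compare $y(g)$ with $Mg$, where

$$M=\sum_iw_ia_ia_i^\dagger,\qquad \|M\|_F^2=\sum_{i,j}w_iw_j|a_i^\dagger a_j|^2 .$$

**The largest overlap.** For independent $G_1,\dots,G_S$, let $L_S=\mathbf E\max_s|G_s|^2$. In the complex case $L_S=H_S=\sum_{s\le S}1/s$. Standard Gaussian estimates and the Paley–Zygmund inequality give

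$$L_S\asymp1+\log S,\qquad \mathbf E\max_s|G_s|^4\lesssim L_S^2,\qquad \Pr[\max_s|G_s|^2\ge L_S/2]\gtrsim1.\tag{1}$$

**Tools.** We use five published inequalities. Their complex forms follow by identifying $\mathbb C$ with $\mathbb R^2$. Here $p\ge2$.

- **(T1)** *Gaussian concentration* (Ledoux, 2001). An $A$-Lipschitz map $F$ satisfies $\|F(g)\|_{L^p}\le\|F(g)\|_{L^2}+CA\sqrt p$.
- **(T2)** *Gaussian Brascamp–Lieb* (Chen et al., 2015). Let $b_i$ be unit vectors and $c_i>0$, with $\sum_ic_ib_ib_i^\dagger\preceq I$. For nonnegative functions $\psi_i$, we have $\mathbf E\prod_i\psi_i(b_i^\dagger g)\le\prod_i(\mathbf E\psi_i(G)^{1/c_i})^{c_i}$.
- **(T3)** *Sub-Gaussian vectors* (Hsu et al., 2012). If $\mathbf Ee^{\operatorname{Re}x^\dagger Z}\le e^{x^\dagger\Sigma x/2}$ for all $x$, then $\|Z\|_{L^p}^2\lesssim\operatorname{tr}\Sigma+p\|\Sigma\|$.
- **(T4)** *Maximal correlation* (Gebelein, 1941). For unit $a,b$, square-integrable functions of $a^\dagger g$ and of $b^\dagger g$ have correlation at most $|a^\dagger b|$ in modulus.
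- **(T5)** *Gaussian correlation* (Royen, 2014). For any unit vectors $c_1,\dots,c_S$, we have $\Pr[\max_s|c_s^\dagger g|\le t]\ge\Pr[|G|\le t]^S$.

**Smoothed rounding.** Put $\sigma=\sqrt{\gamma_K}$. For $\zeta\in\mathbb F$, define

$$m(\zeta)=\mathbf Eq(\zeta+G),\qquad \ell(\zeta)=\mathbf E[\bar Gq(\zeta+G)],\qquad \mu(\zeta)=\operatorname{Re}(\bar\zeta m(\zeta))/|\zeta|,$$

with $\mu(0)=0$. Both $|m|$ and $|\ell|$ are at most $1$.

**Lemma 2.1** (One row). *The map $m$ is $C$-Lipschitz, and*

$$|m(\zeta)-\sigma\zeta|\lesssim|\zeta|^2,\quad|\ell(\zeta)-\sigma|\lesssim|\zeta|,\quad\operatorname{Re}\ell(\zeta)\ge0,\quad\mu(\zeta)\gtrsim\min\{1,|\zeta|\}.$$

*Proof.* Both $m$ and $\ell$ are convolutions of $q$, which has modulus one, with fixed Schwartz functions. Their derivatives are therefore bounded uniformly in $K$. Direct integration gives $m(0)=0$ and $\ell(0)=\sigma$.

Differentiating the Gaussian density shows that the linear term of $m$ is $\sigma\zeta$ in the real case and $\sigma\zeta+\bar\zeta\,\mathbf E[Gq(G)]$ in the complex case. The last expectation vanishes, since rotating $G$ by $2\pi/K$ multiplies it by a root of unity other than $1$.

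Since $q(x)$ maximizes $\operatorname{Re}(\bar xa)$ over $a\in\mathcal A_K$, we have $\operatorname{Re}[\overline{(x-x')}(q(x)-q(x'))]\ge0$. Taking $x=\zeta+G$ and $x'=\zeta$ gives $\operatorname{Re}\ell\ge0$. The same inequality makes $\mu$ nondecreasing along rays from $0$. The last claim follows from the expansion at $0$ and $\sigma>1/2$. □

**Lemma 2.2** (Conditioning on an overlap). *Fix a unit vector $u$ and write $g=\tau u+\xi$ with $\xi\perp u$. Put $\alpha_i=v_i^\dagger u$, $\beta_i=(w_i^2-|\alpha_i|^2)^{1/2}$ and $\zeta_i=\alpha_i\tau/\beta_i$. For $\tau\ne0$,*

$$\mathbf E[f\mid\tau]\ge\Big(\sum_i|\alpha_i|\mu(\zeta_i)\Big)^2+\frac1d\Big(\sum_i\beta_i\operatorname{Re}\ell(\zeta_i)\Big)^2.\tag{2}$$

*If $\beta_i=0$, read $\zeta_i=\infty$ and $\ell(\infty)=0$, with $\mu(\infty)=1$ for $K=2$ and $\mu(\infty)=1/2$ otherwise.*

*Proof.* Given $\tau$, we have $z_i=q(\alpha_i\tau+\beta_iG_i)$, where the $G_i$ are standard but may be correlated. The conditional mean of $\operatorname{Re}(\bar\tau u^\dagger y)/|\tau|$ is at least the first sum. For rows with $\beta_i=0$ and $K\ge3$, this uses $\cos(\pi/K)\ge1/2$.

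The conditional mean of $\operatorname{Re}\xi^\dagger y=\operatorname{Re}\sum_i\beta_i\bar G_iz_i$ is the second sum. Apply Cauchy–Schwarz separately to the components of $y$ along $u$ and orthogonal to $u$, using $\mathbf E\|\xi\|^2\le d$. □

**What Lemma 2.2 gives.** All summands are nonnegative, so rows may be discarded. The lemma also applies to the draw with the largest $|\tau|$ among $S$ independent draws, because this selection does not affect $\xi$.

## 3 What do $S$ directions achieve on a given objective?

**Lemma 3.1** (One draw). $\gamma_K\|M\|_F^2\le\mathbf Ef(g)\le\|M\|_F^2$.

*Proof.* We have $\mathbf E[yg^\dagger]=\sigma M$, so expanding $\mathbf E\|y-\sigma Mg\|^2\ge0$ gives the lower bound. Each $z_i$ is centered with modulus one. Hence (T4) gives $|\mathbf E\bar z_iz_j|\le|a_i^\dagger a_j|$, and expanding $\mathbf E\|y\|^2$ gives the upper bound. □

To limit the best of many draws, we must also control rare cells. Gaussian concentration does not apply directly, because $y$ is discontinuous.

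**Proposition 3.2** (Moments of the rounded vector). *For every $V$, $K\ge2$ and $p\ge2$,*

$$\|y(g)\|_{L^p}\lesssim\|M\|_F+\sqrt p\,\|M\|.$$

*Proof.* We average each $z_i$ over a low eigenspace of $M$. This splits $y$ into a Lipschitz map and a remainder that (T2) controls. The eigenspace depends on both the row and the component of $y$ being estimated.

*Step 1: spectral levels.* Restrict to the span of the $a_i$, and scale so that $\|M\|=1$. For $j\ge0$, put $\lambda_j=2^{-j}$, and let $P_j$ be the spectral projector of $M$ for $(\lambda_{j+1},\lambda_j]$. Set

$$R_j=\sum_{k\ge j}P_k,\qquad \nu_{ij}=\|R_ja_i\|^2,\qquad k_i=\max\{k:\nu_{ik}\ge1/2\}.$$

More than half the squared norm of $a_i$ lies on eigenvalues above $\lambda_{k_i}/2$. Therefore

$$\sum_iw_i\lambda_{k_i}\le4\sum_iw_i\,a_i^\dagger Ma_i=4\|M\|_F^2.\tag{3}$$

For each $j$, partition the rows into the sets

$$I_{jj}=\big\{i:\nu_{ij}\ge\tfrac12\min\{1,2^{-(j-k_i)/2}\}\big\},\qquad I_{jk}=\{i\notin I_{jj}:k_i=k\}\quad(0\le k<j).$$

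These sets cover all rows, because $k_i\ge j$ implies $i\in I_{jj}$. For every $k\le j$,

$$i\in I_{jk}\quad\Longrightarrow\quad\nu_{ik}\ge\tfrac12\lambda_j^{1/2}.\tag{4}$$

Define

$$Y_{jk}=P_j\sum_{i\in I_{jk}}w_ia_iz_i,\qquad F_{jk}=\mathbf E[Y_{jk}\mid(I-R_k)g],\qquad Z_{jk}=Y_{jk}-F_{jk}.$$

Then $y=F+Z$, where $F=\sum F_{jk}$ and $Z=\sum Z_{jk}$. Only finitely many terms are nonzero.

*Step 2: one remainder.* Fix $j,k$ and condition on $(I-R_k)g$. For $i\in I_{jk}$, the variable $z_i$ is now a function of $b_i^\dagger g$, where $b_i=R_ka_i/\sqrt{\nu_{ik}}$. With $c_i=w_i\nu_{ik}/\lambda_k$,

$$\sum_{i\in I_{jk}}c_ib_ib_i^\dagger\preceq R_kMR_k/\lambda_k\preceq R_k.$$

The variable $\operatorname{Re}x^\dagger Z_{jk}$ is a sum of centered functions of the $b_i^\dagger g$. The $i$-th function takes values in an interval of length $2w_i|x^\dagger P_ja_i|$. Apply (T2) on the range of $R_k$, and then Hoeffding's lemma to each factor:

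$$\mathbf Ee^{\operatorname{Re}x^\dagger Z_{jk}}\le\exp\sum_{i\in I_{jk}}\frac{w_i^2|x^\dagger P_ja_i|^2}{2c_i}=e^{x^\dagger\Sigma_{jk}x/2},\qquad\Sigma_{jk}=\lambda_k\sum_{i\in I_{jk}}\frac{w_i}{\nu_{ik}}P_ja_ia_i^\dagger P_j.$$

The bound is deterministic, so it also holds without conditioning. By (4) and $\|P_jMP_j\|\le\lambda_j$, we have $\|\Sigma_{jk}\|\le2\lambda_k\lambda_j^{1/2}$.

*Step 3: summing the remainders.* Group the terms by $h=j-k$. If $h\ge1$, row $i$ can occur only for $j=k_i+h$. When it does, $\|P_ja_i\|^2/\nu_{ik}\le2\nu_{ij}\le2^{-h/2}$. By (3),

$$\sum_{j\ge h}\operatorname{tr}\Sigma_{j,j-h}\le4\cdot2^{-h/2}\|M\|_F^2.$$

If $h=0$, use $\nu_{ij}\ge1/2$ for $j\le k_i$, and $\|P_ja_i\|^2\le\nu_{ij}$ for $j>k_i$:

$$\sum_j\operatorname{tr}\Sigma_{jj}\le\sum_iw_i\Big(2\sum_{j\le k_i}\lambda_j\|P_ja_i\|^2+\sum_{j>k_i}\lambda_j\Big)\le\sum_iw_i(4a_i^\dagger Ma_i+\lambda_{k_i})\le8\|M\|_F^2.$$

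For every $h\ge0$, Step 2 gives $\sum_{j\ge h}\|\Sigma_{j,j-h}\|\le4\cdot2^{-h/2}$.

For fixed $h$, the vectors $Z_{j,j-h}$ lie in orthogonal subspaces. The triangle inequality in $L^{p/2}$ and (T3) give

$$\Big\|\sum_{j\ge h}Z_{j,j-h}\Big\|_{L^p}^2\le\sum_{j\ge h}\|Z_{j,j-h}\|_{L^p}^2\lesssim2^{-h/2}(\|M\|_F^2+p).$$

Taking square roots and summing over $h$ yields

$$\|Z\|_{L^p}\lesssim\|M\|_F+\sqrt p.\tag{5}$$

*Step 4: the smooth part.* We have

$$F_{jk}(g)=P_j\sum_{i\in I_{jk}}w_ia_i\,m\big(a_i^\dagger(I-R_k)g/\sqrt{\nu_{ik}}\big).$$

For a unit vector $x$, Lemma 2.1, (4) and Cauchy–Schwarz give

$$|x^\dagger(F_{jk}(g)-F_{jk}(g'))|\lesssim\lambda_j^{-1/4}\sum_iw_i|a_i^\dagger P_jx|\,|a_i^\dagger(I-R_k)(g-g')|\le\lambda_j^{1/4}\|g-g'\|.$$

Since $\sum_j(j+1)\lambda_j^{1/4}$ converges, $F$ is $C$-Lipschitz. Lemma 3.1, (5) and $\|M\|_F\ge1$ give $\|F\|_{L^2}\le\|y\|_{L^2}+\|Z\|_{L^2}\lesssim\|M\|_F$. Apply (T1) to $F$ and add (5). □

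**What Proposition 3.2 gives.** The rounded vector obeys the moment bound of the linear vector $Mg$. This can overestimate it, because a row stops responding once its rounding is aligned with a given direction. To account for this saturation, let $\phi_t(x)=\min\{tx,\sqrt x\}$ and define

$$W(t)=\max_{X\succeq0,\ \operatorname{tr}X=1}\sum_iw_i\,\phi_t(a_i^\dagger Xa_i),\qquad\Phi(t)=\|M\|_F^2+W(t)^2.\tag{6}$$

The function $\phi_t$ is concave, so this is a convex program over $d\times d$ matrices.

**Theorem 1** (Every objective). *For every $K\ge2$ and nonzero $V$:*

*(i) for every $S\ge1$, independent uniform directions satisfy $\mathbf E\max_{s\le S}f(c_s)\asymp\Phi(\sqrt{1+\log S})$;*

*(ii) for every $t\ge1$, a uniform direction satisfies*

$$\Pr[f(c)\ge C\Phi(t)]\le e^{-t^2},\qquad\Pr[f(c)\ge\Phi(t)/C]\ge e^{-t^2}/C.$$

*Proof. Upper bounds.* For $\theta\in[0,1]^n$, let

$$J(\theta,X)=\sum_iw_i\Big[\theta_i\,t\,a_i^\dagger Xa_i+(1-\theta_i)\sqrt{a_i^\dagger Xa_i}\Big].$$

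This function is continuous, affine in $\theta$ and concave in $X$. The minimax theorem gives a $\theta$ with $\max_XJ(\theta,X)=W(t)$.

Split $y=y'+y''$ using the weights $\theta_iw_i$ and $(1-\theta_i)w_i$, and let $M'=\sum_i\theta_iw_ia_ia_i^\dagger\preceq M$. Testing $J$ on rank-one matrices shows that $t\|M'\|\le W(t)$, and that $\|y''\|\le W(t)$ for every $g$. Proposition 3.2, applied to $y'$ with $p=4t^2$, gives

$$\|y\|_{L^{4t^2}}^2\lesssim\Phi(t).$$

Markov's inequality proves the first part of (ii). For $t^2=1+\log S$, we also obtain

$$\big(\mathbf E\max_sf(c_s)^2\big)^{1/2}\le S^{2/p}\|y\|_{L^p}^2\lesssim\Phi(t).\tag{7}$$

*Lower bounds.* Let $X$ attain $W(t)$, and put $x=X^{1/2}g$. For $\lambda\ge0$, concavity and monotonicity give

$$\min\{1,\lambda\}\phi_t(s)\le\phi_t(\lambda s)\le(1+\lambda)\phi_t(s).$$

Since $|a_i^\dagger x|^2$ has the law of $|G|^2a_i^\dagger Xa_i$, and $\mathbf E\|x\|^2=1$,

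$$W(t)\lesssim\mathbf E\sum_iw_i\phi_t(|a_i^\dagger x|^2)\le2\max_{\|u\|=1}\sum_iw_i\phi_t(|a_i^\dagger u|^2).$$

Take $t^2=1+\log S$ and a maximizing $u$. Select the draw whose overlap $\tau$ with $u$ has the largest modulus. Since $\beta_i\le w_i$, Lemma 2.1 gives $|\alpha_i|\mu(\zeta_i)\gtrsim w_i\phi_{|\tau|}(|a_i^\dagger u|^2)$. By (1), $|\tau|\gtrsim t$ with constant probability. Thus (2) gives $\mathbf E\max_sf(c_s)\gtrsim W(t)^2$. Together with Lemma 3.1 and (7), this proves (i).

By (i), (7) and Paley–Zygmund, the best of $S$ draws exceeds $\Phi(\sqrt{1+\log S})/C$ with probability at least $1/C$. One draw therefore does so with probability at least $1/(CS)$. To finish (ii), take $S=\lceil e^{t^2-1}\rceil\le e^{t^2}$ and use that $\Phi$ is nondecreasing. □

**A sample lower bound for each instance.** By (ii), reaching the value $C\Phi(t)$ with probability $1/2$ takes at least $e^{t^2}/2$ draws. Also $W(t)\le t\|M\|$, so $S$ draws never improve on one draw by more than a factor $C(1+\log S)$ in expectation.

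## 4 How far can the worst-case guarantee be raised?

The hard instance spreads one signal evenly over all rows. Let $d\ge2$, let $u$ be a uniform unit vector, and let $\xi_i$ be independent standard Gaussians on $u^\perp$. For $\beta>0$, set

$$v_i=(u+\beta\xi_i)/n,\qquad i=1,\dots,n,\qquad n=d^2.\tag{8}$$

The all-ones candidate shows that $\mathrm{OPT}\ge1$ for every realization.

**Lemma 4.1** (Profile of the example). *Fix $u$ and a unit vector $c$ with $|u^\dagger c|<1$. Put $\zeta=u^\dagger c/(\beta\sqrt{1-|u^\dagger c|^2})$. Over the $\xi_i$, for $p\ge2$,*

$$\|\mathbf Ey(c)\|^2=\Gamma_\beta(\zeta):=|m(\zeta)|^2+\beta^2|\ell(\zeta)|^2,\qquad\|y(c)-\mathbf Ey(c)\|_{L^p}\lesssim(1+\beta)\frac{\sqrt{d+p}}d.$$

*Proof.* Let $e$ be the normalized projection of $c$ on $u^\perp$. Then $z_i=q(\zeta+\xi_i^\dagger e)$, so $\mathbf Ey=m(\zeta)u+\beta\ell(\zeta)e$.

For a unit vector $x$, the variable $\operatorname{Re}x^\dagger y$ is an average of $n$ independent terms, bounded in modulus by $1+\beta|x^\dagger\xi_i|$. These terms are sub-Gaussian, so (T3) applies to $y-\mathbf Ey$ with $\Sigma=C(1+\beta)^2I/n$. □

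**Theorem 2** (Sharp worst case). *Let $K\ge2$ and suppose $\delta:=L_S/d\le1$.*

*(i) For every nonzero $V$, independent uniform directions satisfy*
$$\mathbf E\max_{s\le S}f(c_s)\ge(1-C\delta^{1/12})\,2\gamma_K\sqrt\delta\;\mathrm{OPT}.$$

*(ii) For every joint law of $S$ directions, there is a $V$ with $d^2$ rows such that*
$$\mathbf E\max_{s\le S}f(c_s)\le(1+C\delta^{1/4})\,2\gamma_K\sqrt\delta\;\mathrm{OPT}.$$

*(iii) For every $V$, one uniform direction satisfies $\mathbf Ef(c)\ge\dfrac{2\gamma_K}{1+\sqrt d}\,\mathrm{OPT}$.*

*Proof.* (i) Normalize $\mathrm{OPT}=1$, and take $u=V^\dagger z^\star$ for an optimum $z^\star$. Then $\sum_i|\alpha_i|\ge1$. Apply (2) to the draw with the largest $|\tau|$.

For a small $\eta>0$, call row $i$ *light* if $|\alpha_i|\sqrt{L_S}\le\eta^2\beta_i$. Suppose first that the other rows have $\sum|\alpha_i|\ge\eta$. On the event $|\tau|^2\ge L_S/2$, they make the first sum in (2) at least $\eta^3/C$. By (1), the expected value is then at least $\eta^6/C$.

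Otherwise, put $A=\sum_{\rm light}|\alpha_i|^2/\beta_i$ and $B=\sum_{\rm light}\beta_i$. Cauchy–Schwarz gives $AB\ge(1-\eta)^2$. By (1), the event $|\tau|^2\le L_S/\eta^2$ has probability at least $1-\eta^2$, and it carries at least a fraction $1-C\eta^2$ of $\mathbf E|\tau|^2$. On this event every light row has $|\zeta_i|\le\eta$. Lemma 2.1 and (2) now give

$$\mathbf E\max_sf(c_s)\ge(1-C\eta)\gamma_K\big(L_SA^2+B^2/d\big)\ge(1-C\eta)\,2\gamma_K\sqrt\delta\,AB.$$

Choose $\eta$ to be a large enough constant times $\delta^{1/12}$ that the first case gives at least $2\sqrt\delta$. If this $\eta$ is not small, the claim is vacuous for large $C$.

(ii) Use (8) with $\beta=\delta^{1/4}$. We may assume $\beta\le1/2$, since otherwise the claim follows from $f\le\mathrm{OPT}$. Condition on the directions, and put $T=\max_s|u^\dagger c_s|/\beta$. Write $u=g/\|g\|$, which is independent of $\|g\|$. Then (T5) and (1) give

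$$\mathbf ET^2\le\frac{L_S}{d\beta^2}=\beta^2,\qquad\mathbf ET^4\lesssim\beta^4.$$

If $T\le1$, every direction has $|\zeta|\le T+T^2$, and Lemma 2.1 gives

$$\Gamma_\beta(\zeta)\le\gamma_K(T^2+\beta^2)+C(T^3+\beta^2T).$$

This also holds for $T>1$, because $\Gamma_\beta\le2$. The right side has mean at most $2\gamma_K\beta^2+C\beta^3$.

Apply Lemma 4.1 with $p=2+2\log S\lesssim d$. The largest of the $S$ deviations $\|y(c_s)-\mathbf E[y(c_s)\mid u]\|$ has $L^2$ norm at most $C/\sqrt d\le C\beta^2$. By the triangle inequality in $L^2$, the mean of $\max_sf(c_s)$ over $V$ and the directions is at most $(1+C\beta)2\gamma_K\beta^2$. Some realization of $V$ meets this bound, and it has $\mathrm{OPT}\ge1$.

(iii) Cauchy–Schwarz gives $\mathrm{OPT}\le\max_{\|u\|=1}(\sum_iw_i|a_i^\dagger u|)^2\le\|M\|\operatorname{tr}M$. The quadratic form $x_1\sum_jx_j$ on $\mathbb R^d$ has top eigenvalue $(1+\sqrt d)/2$. Evaluating it at the spectrum of $M$ gives $\mathrm{OPT}\le\frac{1+\sqrt d}2\|M\|_F^2$. Now apply Lemma 3.1. □

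**Small ranks.** Part (iii) improves on $\kappa_K/r$ for every $r\ge2$. At $K=3$, it raises the ratio from $0.35$ to $0.44$ for $r=2$, and from $0.007$ to $0.097$ for $r=100$.

**Constant ratios in the binary case.** For $K=2$ we have $m(s)=\operatorname{erf}(s/\sqrt2)$ and $\ell(s)=m'(s)=\sqrt{2/\pi}\,e^{-s^2/2}$. For $0<\rho<1$ and a uniform direction $c$, define

$$p_r(\rho)=\inf_{n,\ 0\ne V\in\mathbb C^{n\times r}}\Pr[f(c)\ge\rho\,\mathrm{OPT}],\qquad\Lambda(\rho)=1+\max_{s>0}\frac{s^2(\rho-m(s)^2)}{\ell(s)^2}.$$

**Theorem 3** (Exact rate). *Let $K=2$ and fix $0<\rho\le0.8$. As $r\to\infty$, $p_r(\rho)=\Lambda(\rho)^{-r+o(r)}$.*

*Proof.* Put $b=\sqrt{\Lambda(\rho)-1}$. By definition, $m(s)^2+b^2\ell(s)^2/s^2\ge\rho$ for all $s>0$, with equality at a maximizer $s_0$.

*Every instance.* Fix $b'>b$. The function $m^2+b'^2\ell^2/s^2$ exceeds $\rho$ everywhere, and its limits at $0$ and $\infty$ are $\infty$ and $1$. Hence its infimum $\rho'$ exceeds $\rho$.

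Normalize as in Theorem 2(i). For $K=2$ this gives $\sum_i|\alpha_i|=1$. For rows with $\alpha_i\ne0$, put $s_i=|\zeta_i|$, so that

$$\mu(\zeta_i)=m(s_i),\qquad\beta_i\ell(\zeta_i)=|\tau||\alpha_i|\,\ell(s_i)/s_i.$$

The quantity $\ell(s)/s$ is a convex function of $m(s)$, because its slope $-1-s^{-2}$ increases. Jensen's inequality in (2) therefore gives $\mathbf E[f\mid\tau]\ge\rho'$ whenever $|\tau|\ge b'\sqrt d$. Since $f\le1$, it follows that $\Pr[f\ge\rho\mid\tau]\ge\rho'-\rho$.

Now draw $\tau$ uniformly from $[b'\sqrt d,b'\sqrt d+1]$, and keep $\xi$ standard. For large $d$, uniformly in $V$, the event $\{f\ge\rho,\ \|\xi\|^2\ge d-d^{2/3}\}$ has probability at least $(\rho'-\rho)/2$. On this event, the density of $N(0,(1+b'^2)I)$ divided by the density of our draw is

$$\frac{(1+b'^2)^{-r}}{\sqrt{2\pi}}\exp\frac{b'^2\|\xi\|^2-\tau^2}{2(1+b'^2)}\ge(1+b'^2)^{-r}e^{-o(r)}.$$

That Gaussian has a uniform direction. Letting $b'\downarrow b$ gives $p_r(\rho)\ge\Lambda(\rho)^{-r-o(r)}$.

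*A matching instance.* Use (8) with $\beta=b/s_0$, so that $\Gamma_\beta(s_0)=\rho$. We first show that $\Gamma_\beta(0)<\rho$. Stationarity at $s=s_0$ reads

$$\rho=m\Big(m+\frac{s\ell}{1+s^2}\Big).\tag{9}$$

The right side increases with $s$, since its second factor has derivative $2\ell/(1+s^2)^2$. It equals $0.8003\ldots$ at $s^2=1.8$. Hence $x:=s_0^2<1.8$.

We have $\Gamma_\beta(0)=e^x(\rho-m(s_0)^2)$. By (9), this is less than $\rho$ exactly when $e^x-1<(1+x)\,m(s_0)/(s_0\ell(s_0))$. The power series

$$\frac{m(s)}{s\ell(s)}=\sum_{k\ge0}\frac{s^{2k}}{(2k+1)!!}\tag{10}$$

reduces the claim to positivity of $(1+x)(1+x/3+x^2/15)-e^x+1$. This function is concave on $[0,1.8]$, with endpoint values $1$ and $0.035\ldots$, so it is positive there.

By (10), the derivative $\Gamma_\beta'=2\ell(m-\beta^2s\ell)$ has at most one positive zero, where it changes from negative to positive. Thus $\max_{|s|\le s_1}\Gamma_\beta(s)<\rho$ for every fixed $s_1\in(0,s_0)$.

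A successful draw must therefore have $|\zeta|>s_1$, or have $y(c)$ a fixed positive distance from its mean in Lemma 4.1. The first event is a pair of spherical caps, of measure $(1+\beta^2s_1^2)^{-r+o(r)}$. The second has probability $e^{-\Omega(d^2)}$, by Lemma 4.1 with $p$ a small multiple of $d^2$. Average over $V$ and let $s_1\uparrow s_0$. □

## 5 Related work

**Random directions.** The closest work is Anonymous (2027). Optimizing its direct comparison lemma gives the exponential base $1/(1-\rho)$, which is $2$ at $\rho=0.5$ and $5$ at $\rho=0.8$. Its tightness example has one heavy row and many isotropic rows, and concerns $\varepsilon\to0$ at fixed rank. Example (8) instead puts the signal in every row. Wang & Xia (2026) use objectives of that shape to construct poor local maxima. Gimadi & Rykov (2015) give a randomized algorithm for the longest vector sum in fixed dimension.

**Convex bodies and zonotopes.** For general convex bodies given by an oracle, the optimal polynomial-time ratio for the squared radius is of order $(\log d)/d$ (Brieden et al., 2001). With polynomially many draws, Theorem 2 gives the square root of that ratio for our objectives. Eisenbrand et al. (2026) solve zonotope containment to the optimal order by adaptive Gaussian sampling. They also use the matrix $M$, and they condition on one Gaussian coordinate as in the first term of (2). Their sampling guarantee concerns one linear functional after the generators are repositioned. Ours bounds the Euclidean norm from both sides, for unmodified uniform draws.

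**Semidefinite rounding.** The constants $\gamma_K$ are the rank-independent ratios of Nesterov (1998) and So et al. (2007). The projection argument in Lemma 3.1 goes back to Rietz (1974). For $K\ge3$ and $H_S=o(r)$, Theorem 2 shows that uniform directions lose a factor asymptotic to $2\sqrt{H_S/r}$ against the semidefinite guarantee.

**Concentration.** Barber & Kolar (2018) prove that the signs of a well-conditioned Gaussian vector are sub-Gaussian, by splitting off independent noise and combining Hoeffding's lemma with Lipschitz concentration. Proposition 3.2 builds on that idea. A singular covariance has no such noise, so we use (T2) across spectral levels. The splitting behind (6) is analogous to the one Montgomery-Smith (1990) uses for Rademacher sums.

## 6 Conclusion and limitations

The function $\Phi$ describes uniform rounding on every objective and at every budget, up to universal factors. For $1+\log S=o(r)$, the worst case follows a square-root law with an explicit constant, and independent uniform directions are asymptotically optimal among those that ignore $V$.

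There are three limitations. Theorem 1 locates values only up to a constant factor, so the instance-dependent measure of $(1-\varepsilon)$-optimal cells for small $\varepsilon$ remains open. Theorem 3 covers only $K=2$ and $\rho\le0.8$. Finally, our lower bounds do not cover directions that depend on $V$ or on earlier outcomes.
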